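# Incompressible constraints: minimization is Σ₂ᵖ-complete for every finite non-Schaefer Boolean language

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint formula is a conjunction of constraints from a fixed finite set of Boolean relations, its language. Deciding whether it has an equivalent formula in the same language within a given size is proved $\Sigma^p_2$-complete, under many-one reductions, for every language that is not Horn, dual Horn, bijunctive or affine. For the other languages the problem is in NP. Size may count constraints or variable occurrences. Together with results of Hemaspaandra and Schnoor, this completes the classification of irreducible languages when constraints are counted. The proof carries the method of superirredundancy from clauses to arbitrary constraints, by fixing the size of a part of a formula instead of the part itself.

## 1 Introduction

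The minimization problem asks whether a formula is equivalent to another that fits in a given size. It is $\Sigma^p_2$-complete for CNF formulae with clauses of unbounded length [18] and NP-complete for Horn formulae [8]. For unrestricted formulae it is $\Sigma^p_2$-complete under Turing reductions [6] and, by a recent result, under many-one reductions [11]. Each of these proofs is tailored to one syntax.

Schaefer's framework [16] covers infinitely many syntaxes at once. A finite set $\Gamma$ of Boolean relations is fixed, and a formula is a conjunction of these relations applied to variables. Examples are 3CNF, one-in-three and not-all-equal formulae. The language $\Gamma$ is *Schaefer* if its relations are all Horn, all dual Horn, all bijunctive or all affine.

Hemaspaandra and Schnoor [9] studied minimization in this framework. They call a language *irreducible* if none of its relations is a conjunction of constraints on proper subsets of its variables. They classified the irreducible Schaefer languages as polynomial or NP-complete. For languages that are not Schaefer their lower bounds stop at coNP-hardness, while the upper bound is $\Sigma^p_2$.

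This article closes that gap, and does not assume irreducibility. The classes IHSB− and IHSB+ in the statement are recalled in Section 2.

**Theorem 1.** *Let $\Gamma$ be a finite set of nonempty Boolean relations, each with a positive integer weight. Let the size of a formula be the total weight of its constraints.*

1. *If $\Gamma$ is not Schaefer, minimization of $\Gamma$-formulae is $\Sigma^p_2$-complete under polynomial-time many-one reductions.*
2. *If $\Gamma$ is Schaefer, the problem is in NP. It is NP-complete if $\Gamma$ is Horn but not IHSB−, or dual Horn but not IHSB+.*

Adding the algorithms of [9] gives a trichotomy, whose first two cases are due to that article.

**Corollary 1.** *Let $\Gamma$ be irreducible, with unit weights. Minimization is polynomial if $\Gamma$ is affine, bijunctive, IHSB− or IHSB+. Otherwise it is NP-complete if $\Gamma$ is Horn or dual Horn, and $\Sigma^p_2$-complete in all remaining cases.*

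Results of this kind are usually proved for one language and then translated into the others. Three obstacles block that route here.

- Translations introduce variables. Equivalence involves these too, and a short formula may use them as shortcuts.
- A constraint may serve several unrelated purposes at once, so dropping a requirement may save nothing. Even languages that define each other without new variables may differ in complexity [9].
- The cost of a translation cannot always be hidden in a large gap. A satisfiable one-in-three formula on $n$ variables is a system of linear equations. It is equivalent to at most $n$ of its constraints, and to no formula with fewer than $n/3$.

The starting point is Liberatore's method [14] for clauses. A reduction is split into a fixed part and a part that may shrink. The fixed clauses are superirredundant, which places them in all minimal equivalent formulae. This is often certified by replacing variables with truth values.

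Arbitrary constraints cannot be fixed this way, since an equivalent formula may regroup them. Their total size can be fixed. The certificate is again a substitution, now by literals as well as truth values. A set of constraints with such certificates is called incompressible. The counting is related to lower bounds by disjoint essential sets of implicates [4].

Two other ideas are borrowed. Gaps for $\Sigma^p_2$ covering problems were obtained by Umans [17]. Repeating the shrinkable part many times over one shared part is used in the inapproximability of Horn minimization [2, 5].

Section 2 collects the preliminaries. Section 3 defines incompressibility and relates it to size. Section 4 shows how to ensure it. Section 5 contains the reductions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Formulae

The language $\Gamma$ and its weights $\omega$ are fixed, and $r$ is the largest arity in $\Gamma$. A constraint is a relation applied to variables, not necessarily distinct. A $\Gamma$-formula $F$ is a finite set of constraints with relations in $\Gamma$. Its size $\|F\|$ is the sum of their weights. Unit weights count constraints, as in [9]. Weights equal to arities count variable occurrences, as in [14].

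The minimization problem is: given $F$ and an integer $K$, is there a $\Gamma$-formula $E\equiv F$ with $\|E\|\le K$? In lower bounds, variables of $E$ that do not occur in $F$ are set to $0$.

A relation is Horn, dual Horn, bijunctive or affine exactly when it is closed under componentwise $\wedge$, $\vee$, majority or $x\oplus y\oplus z$, respectively. It is IHSB− if it is closed under $x\wedge(y\vee z)$, and IHSB+ if it is closed under $x\vee(y\wedge z)$.

Two consequences of Post's classification [15] are used.

- If $\Gamma$ is not Schaefer, every operation preserving its relations is a constant, a projection or a negated projection.
- If $\Gamma$ is Horn but not IHSB−, every such operation is a constant or a conjunction of arguments.

A *substitution* maps each variable to a truth value or a literal. A variable *follows* $t$ if it is mapped to $t$ or $\neg t$. Any two assignments, one for $t=0$ and one for $t=1$, combine into a substitution where each variable is constant or follows $t$.

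### 2.2 Translating clauses

Two variables $c_0$ and $c_1$ stand for the truth values. An assignment is *regular* if $c_0=0$ and $c_1=1$.

Clauses are translated by the indicator construction [12]. Let $C$ be a clause with at least two literals, on distinct variables, and let $\mu_1,\dots,\mu_m$ be its models. Take a variable for each vector in $\{0,1\}^m$. The constant vectors are $c_0$ and $c_1$. Each variable $x$ of $C$ is the vector $(\mu_1(x),\dots,\mu_m(x))$; these vectors are distinct and not constant. The remaining vectors are the *auxiliary variables* of $C$.

The formula $[C]$ comprises all $\Gamma$-constraints on these variables that hold in each of the $m$ components. Its models are exactly the $m$-ary operations that preserve $\Gamma$. The $i$-th projection is a regular model extending $\mu_i$, called its *standard extension*.

For a CNF formula $H$, the formula $[H]$ is the union of the translations of its clauses, with separate auxiliary variables. All clauses below have bounded length, so $[H]$ has linear size.

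**Lemma 1.** *Let $\Gamma$ not be Schaefer and let $H$ be nonempty.*

1. *The regular models of $[H]$ are the standard extensions of the models of $H$.*
2. *If $[H]$ has a model with $c_0=c_1=b$, all its variables have value $b$ in that model, and all relations of $\Gamma$ contain the all-$b$ tuple.*
3. *If $[H]\subseteq F'\subseteq F$ and $F$ holds in all models of $F'$ that are regular or have $c_0=c_1$, then $F'\equiv F$.*

*Proof.* The values of $c_0$ and $c_1$ tell whether a model of $[C]$ is a projection, a constant or a negated projection. This gives the first two claims. If $F'$ has a model with $c_0=1$ and $c_1=0$, negation preserves $\Gamma$. The complement of the model is then a regular model of $F'$. It satisfies $F$, and therefore so does the model itself. □

### 2.3 Covers

The $\Sigma^p_2$-hardness proofs start from a gap problem of the kind introduced by Umans [17]. A constant gap suffices, and it has a short proof. Below, $[n]=\{1,\dots,n\}$.

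**Lemma 2.** *For every integer $\gamma\ge1$ the following problem is $\Sigma^p_2$-hard. The input comprises $k\geq1$, $n>\gamma k$, and a family of subsets of $[n]$, the* covers, *closed under supersets. The family is given by a nondeterministic circuit accepting the non-covers. In positive instances some cover has at most $k$ elements. In negative instances all covers have more than $\gamma k$.*

*Proof.* Start from $\exists a\in\{0,1\}^m\,\forall y\,\psi(a,y)$. Take a prime $p>(\gamma m+1)^2m$ of polynomial magnitude. For a bit string $u$ of length $l$, with $1\le l\le m$, let
$$G_u=\Big\{\Big(l,\;x,\;\sum_i u_ix^{i-1}\Big)\;\Big|\;x\in\mathbb F_p\Big\}.$$
The universe is $[m]\times\mathbb F_p^2$, and $k=mp$. A set $S$ is a cover if $|S|>\gamma k$, or if $S$ contains $G_u$ for all nonempty prefixes $u$ of some $a$ such that $\forall y\,\psi(a,y)$. The gap holds by definition.

Two sets $G_u$ for different strings of equal length share fewer than $m$ elements. The union of $\gamma m+1$ of them thus has at least $(\gamma m+1)p-(\gamma m+1)^2m>\gamma k$ elements. If $|S|\le\gamma k$, at most $\gamma m$ strings $u$ of each length satisfy $G_u\subseteq S$. The candidates $a$ can therefore be listed in polynomial time, one bit at a time. A falsifying $y$ for each candidate certifies that $S$ is not a cover. □

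### 2.4 Verifiers

The reductions contain a formula that recognizes non-covers. Its internal variables must not provide shortcuts. This is achieved by making any $r$ of them reveal only single input bits. The requirement is a weak form of security against probing [10].

**Lemma 3.** *Let $\Gamma$ not be Schaefer, and let $P$ be a set of bit vectors given by a nondeterministic circuit. A CNF formula $V$ of bounded clause length can be built in polynomial time, whose models restricted to its input variables are exactly $P$. Some variables of $[V]$ are* attached *to one input each, and each input is attached to itself.*

*For every $a\in P$ there is a regular model $\sigma$ of $[V]$ with inputs $a$ such that every set $Z$ of at most $r$ variables of $[V]$ has a substitution $\theta$ with these properties:*

1. *$\theta$ maps inputs to themselves, and every other variable of $Z$ is constant or follows the input it is attached to;*
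2. *$\theta$ evaluated at $a$ agrees with $\sigma$ on $Z$;*
3. *$\theta$ evaluated at any $a'\in P$ extends to a regular model of $[V]$ with inputs $a'$.*

*Proof.* Encode the circuit by clauses of two or three literals, and take $r+1$ disjoint copies. Connect each input $v$ to its counterpart in each copy by a chain $v=e_0,e_1,\dots,e_{r+1}$. Each step has a *link* variable $s$ and two clauses stating $s\rightarrow(e_{l-1}\equiv e_l)$. The variables $e_l$ and the auxiliary variables of these clauses are attached to $v$. Apart from $v$, the chain counts as part of its copy.

For every choice of one link from each copy, add the disjunction of the chosen links. These clauses say that in some copy all links are true. The possible inputs are therefore exactly $P$.

Let $\sigma$ make all links true and satisfy all copies on input $a$. Call a link *touched* if $Z$ contains it or an auxiliary variable of a clause that contains it. Each variable touches at most one link per copy. Every chain therefore has an untouched link; select one. Moreover, some copy has no variable in $Z$, auxiliary variables included.

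Given $a'\in P$, satisfy that copy on input $a'$, with all its links true. In the other copies make only the selected links false. Chain variables before them take their values from $a'$. Everything after them stays as in $\sigma$. This is a model of $V$.

In its standard extension all touched links are true. Each variable of $Z$ either keeps its value in $\sigma$ or is a function of the one input it is attached to. For $a'=a$ it has its value in $\sigma$. These functions define $\theta$. □

The formula $V$ is called a *verifier* for $P$.

## 3 Incompressibility

If one constraint can simulate a clause of two literals, a formula may have many more independent constraints than variables. The fixed part of a reduction can then be made negligible. Incompressibility is needed for the other languages.

### 3.1 Thin relations

**Definition 1.** A relation is *thin* if no substitution turns it into a clause of two literals on distinct variables.

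This condition also appears in work on sparsification [7, 13]. One-in-three is thin, and so are affine relations. Substitutions preserve both thinness and affinity. A thin relation on at most two variables is affine, where the empty relation counts as affine.

A thin relation $R$ has the following property.

> (∗) If $e,u,v\in R$, and $u$ and $v$ differ from $e$ on disjoint sets of positions, then $e\oplus u\oplus v\in R$.

To see this, let the two sets of positions follow two different variables and fix the rest as in $e$. Three of the four assignments satisfy $R$, so the fourth does.

In this section and the next, $\Gamma$ is not Schaefer and all its relations are thin.

Let $w$ be the least number such that every relation of $\Gamma$ is a conjunction, without new variables, of affine constraints and of thin constraints on at most $w$ variables. Constraints of these two kinds, written on distinct variables, are called *pieces*. Their relations need not be in $\Gamma$. Since $\Gamma$ is not affine, $w\ge3$.

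A piece is *heavy* if it is not affine and has exactly $w$ variables. A substitution *separates* a set of $w$ variables if they follow $w$ different variables. A substitution turns a piece into a piece. The result is heavy only if the original is heavy and its variables are separated.

Let $W(Q)$ be the least number of heavy pieces in a conjunction of pieces defining the relation $Q$. Fix $Q\in\Gamma$ that maximizes
$$\lambda=W(Q)/\omega(Q).$$
The minimality of $w$ gives $\lambda>0$. No relation of $\Gamma$ provides heavy pieces at a lower price than $Q$.

Let $R$ be $Q$ without its constant positions, and let $\ell$ be its arity. Unit constraints are affine, so $W(R)=W(Q)$. The relation $R$ is thin, is not affine and has no constant position.

From now on, $R(x_1,\dots,x_\ell)$ denotes the $Q$-constraint with $c_b$ in each position of constant value $b$. It means $R$ in regular assignments. It also does when $c_0=c_1=b$ and $Q$ contains the all-$b$ tuple.

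### 3.2 Definition of incompressibility

**Definition 2.** A *test* for a constraint $R(x_1,\dots,x_\ell)$ of $F$ is a substitution $\theta$ by truth values and literals over $t_1,\dots,t_\ell$ such that:

- $\theta(c_0)=0$, $\theta(c_1)=1$ and $\theta(x_p)=t_p$ for all $p$;
- $\theta(F)$ is true whenever $(t_1,\dots,t_\ell)\in R$.

A set $A\subseteq F$ of such constraints is *incompressible* if each has a test, and no set of $w$ variables is separated by two of these tests.

As an example, let $R$ be one-in-three, so that $w=3$, and let $F=\{R(x,y,z),R(z,u,v)\}$. The first constraint is tested by $u=\neg z$ and $v=0$, which separates $\{x,y,z\}$ and $\{x,y,u\}$. The second is tested by $x=\neg z$ and $y=0$, which separates $\{z,u,v\}$ and $\{x,u,v\}$. The formula is incompressible.

### 3.3 Incompressibility and minimality

**Lemma 4.** *Let $A\subseteq F$ be incompressible and $E\equiv F$. There is a conjunction $E^*$ of pieces, each on at most $r$ variables, such that:*

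1. *its models are the regular models of $F$;*
2. *it has at most $\lambda\|E\|$ heavy pieces;*
3. *at least $W(R)|A|$ of these have their variables separated by a test of $A$.*

*Proof.* Decompose every constraint of $E$ optimally, and set $c_0=0$ and $c_1=1$. The first two claims follow.

A test turns $F$ into a formula equivalent to $R(t_1,\dots,t_\ell)$. It therefore turns $E^*$ into a conjunction of pieces defining $R$. At least $W(R)$ of these are heavy. They come from heavy pieces of $E^*$ separated by the test. No piece is counted for two tests. □

The third claim accounts for size $W(R)|A|/\lambda=\|A\|$, exactly what $A$ itself takes. Every further heavy piece raises the lower bound on $\|E\|$ by $1/\lambda$.

## 4 Ensuring incompressibility

The aim is a large incompressible set that makes some other constraints removable. It is made of many copies of a few trees. The copies share only a small number of variables, through which they are controlled.

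### 4.1 Rules

A *rule* is a prime implicate of $R$ with a distinguished position. Explicitly, it comprises some *input* positions, an *output* position and a *critical* value for each. No tuple of $R$ has all critical values. Flipping any single one gives values that extend to a tuple of $R$.

The rule *forces* the noncritical value of its output. It has at least one input, since $R$ has no constant position. It is *loose* if two tuples of $R$ agree on the inputs and differ on the output.

**Lemma 5.** *The relation $R$ has the following rules:*

1. *one with at least two inputs;*
2. *for each $b$, one that forces $\neg b$ and has an input with critical value $b$;*
3. *one with an input such that, when only that input is flipped, both output values are possible;*
4. *if $R$ contains the all-$b$ tuple, a loose one that forces $b$, whose inputs all have critical value $b$, and where each value of each single input is compatible with output $b$.*

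*Proof.* Suppose $R$ is closed under majority. Three tuples differ from their majority on pairwise disjoint sets. Two applications of (∗) put their sum in $R$, which makes $R$ affine. Hence $R$ is not bijunctive, and has a prime implicate of at least three literals. This is the first rule.

If $R$ were closed under $\wedge$, then (∗) with $e=u\wedge v$ would close it under $\vee$, and so under majority. The same holds dually. Being neither Horn nor dual Horn, $R$ has a prime implicate with two positive literals and one with two negative literals. These give the second rule.

For the third, let $J$ be a minimal set of positions whose projection $R_J$ is not affine. It satisfies no nontrivial equation modulo two. Otherwise one position would be an affine function of the others, whose projection is affine. The proper projections of $R_J$ are affine and satisfy no such equation, so they contain all tuples. Consequently, flipping one position of a tuple outside $R_J$ leads into $R_J$.

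If flipping two positions never did, the complement of $R_J$ would be a parity class and $R_J$ would be affine. Take $z\notin R_J$ and two positions whose joint flip leads into $R_J$. The critical values are $z$. One of the two positions is the output, and the other is the required input.

For the fourth, assume $b=0$ by symmetry and view tuples as sets. Suppose that for all distinct $u,v\in R$ some nonempty $c\in R$ is contained in $u\oplus v$. Since $R$ is not affine, there are $u,v\in R$ with $u\oplus v\notin R$. Choose them minimizing first $|u\cup v|$ and then $|u\oplus v|$.

The corresponding $c$ misses an element of $u\oplus v$, say one of $v\setminus u$. Then $u\cup c$ is smaller than $u\cup v$, so $u\oplus c\in R$. The pair $u\oplus c,v$ has no larger union and a smaller sum, so $(u\oplus v)\setminus c\in R$. Now (∗) with $e=\emptyset$ gives $u\oplus v\in R$, a contradiction.

Therefore, for some distinct $u,v\in R$, zeros outside $u\oplus v$ force zeros inside. Choose an output inside, and a minimal set of positions outside whose zeros force it. This is a rule from zeros to zero, and $u,v$ show that it is loose. Take such a loose rule with the fewest inputs, and let $o$ be its output.

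Suppose that no tuple has $1$ at an input $p$ and $0$ at $o$. Then a zero at $o$ forces a zero at $p$, which is a rule with one input. By looseness of the first rule, positions $o$ and $p$ differ in some tuple. That tuple has $1$ at $o$ and $0$ at $p$, so the new rule is loose too. By minimality $p$ is the only input of the first rule, and the tuple violates that rule. Hence $1$ at $p$ is compatible with $0$ at $o$. So is $0$ at $p$, by the zero tuple. □

### 4.2 Trees

A *tree* consists of a top $R$-constraint on distinct variables, a rule for it, and possibly subtrees. The output variable is the *root*. Each input variable is either a *hub* or the root of a subtree that forces its critical value. No other variables are shared, apart from $c_0$ and $c_1$. A tree forces the value that its top rule forces.

A tree is *on* when all its hubs have their critical values. It is then satisfiable, and its root takes the forced value. It is *open* under some values of its hubs if both values of the root extend to models.

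A tree is open if the hubs of its top constraint are critical, each immediate subtree is on or open, and at least one is open. Indeed, critical inputs give one root value, and flipping an open input allows the other.

For a constraint $\beta$ of a tree $T$, let $T_\beta$ be the subtree with top $\beta$.

**Lemma 6.** *There are trees of the following two kinds.*

- *For each $b$, a* gate *forcing $b$. It has two hubs, its* controls, *such that it is open when one or both are flipped and all other hubs are critical.*
- *For each $b$ such that $R$ contains the all-$b$ tuple, a* guard *forcing $b$. It is on when all its hubs are $b$.*

*Each of these trees $T$ has an* off *assignment of its hubs and a* resting *value. Under the off assignment, for every constraint $\beta$ of $T$:*

1. *$T_\beta$ is open;*
2. *$T\setminus T_\beta$ is satisfiable with either value of the output of $\beta$;*
3. *if $\beta$ contains a hub, both these models can give the root of $T$ its resting value.*

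*Proof.* Take the third rule of Lemma 5 with hubs at all inputs. This tree forces some value $b$, and flipping one particular hub opens it. Placing it under the second rule, with hubs at the other inputs, gives a tree that forces $\neg b$ and is opened by the same flip. Call these two trees *switches*.

The first rule with switches at all inputs is a gate. Its controls are the particular hubs of two of its switches. Placing it under the second rule, with switches at the other inputs, gives a gate for the opposite value. The off assignment flips the particular hub of every switch and leaves the other hubs critical.

The guard has the fourth rule at the top. Each input is the root of one constraint with the same rule and hubs as inputs. The off assignment gives these hubs values that witness looseness.

Claim 1 holds by construction. For claim 2, proceed from $\beta$ towards the root. At each constraint one input is given. All others can be critical, because subtrees are open and any hub met on the way is critical. At most one input is flipped, so the constraint is satisfiable.

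For claim 3 in a guard, the resting value is $b$, by the last property of the fourth rule. In a gate it is the critical value of the top output. This value is available whenever exactly one top input is flipped.

In the first gate, $\beta$ lies in a switch, whose root receives some value by the argument for claim 2. If that value is critical, flip one other input. If not, keep all others critical. The same argument applies to the second gate when $\beta$ lies in a switch directly under its top. Otherwise $\beta$ lies in the first gate, whose resting value provides the one flipped input. □

### 4.3 Arranging the trees

Fix a tuple $d\in R$. The *template* comprises a constraint $\alpha=R(x_1,\dots,x_\ell)$ and the following trees rooted at each $x_j$, otherwise disjoint:

- for each *system* $s\in\{0,1\}$, three gates $G_{s,j,0}$, $G_{s,j,1}$ and $G_{s,j,*}$, forcing $0$, $1$ and $d_j$;
- the guards provided by Lemma 6, if any.

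Having two systems allows one to be tested while the other is in operation. The guards deal with assignments where $c_0=c_1$.

Each hub receives a *direction* in $[D]$, for a constant $D$. Hubs of the same tree receive different directions. The first and second control of every gate receive directions 1 and 2.

The *points* are the elements of $[n]\times[N]^{D-1}$. A *line* in direction $\delta$ is obtained by varying only coordinate $\delta$. Lines in directions 1 and 2 are *rows* and *columns*. A *plane* is obtained by varying the first two coordinates. It has $n$ columns, numbered by their first coordinate.

Every point $g$ has a copy of the template. A hub with direction $\delta$ has one copy for each line in direction $\delta$, shared by the points of that line. The other variables of the copy are private to $g$. Let $\alpha_g$ be the copy of $\alpha$, let $x^g$ be its tuple of variables, and let $A$ be the set of all copies of tree constraints.

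The hubs are controlled by a CNF formula $H$. It has a variable $m$ that selects a system. For each system $s$ it has a variable $q_{s,\rho}$ per row $\rho$ and a tuple $v_{s,L}$ of $\ell$ variables per column $L$. It depends on a set $P$ with $R^n\subseteq P\subseteq\{0,1\}^{\ell n}$, and comprises three groups of clauses.

1. Each copy of a hub of a gate of system $s$ has one or two clauses prescribing its value when $m=s$.
   - The first control of $G_{s,j,b}$ on row $\rho$ is critical if and only if $q_{s,\rho}=1$.
   - The second control of $G_{s,j,b}$ on column $L$ is critical if and only if $(v_{s,L})_j=b$.
   - The first control of $G_{s,j,*}$ on row $\rho$ is critical if and only if $q_{s,\rho}=0$.
   - All other hubs are critical.
2. Each copy $u$ of a hub of a guard has a clause $u\vee u'$, with $u'$ new. All assignments constructed below set $u'=1$.
3. Each system $s$ and plane have a verifier for $P$, whose inputs are the tuples $v_{s,L}$ of the $n$ columns of the plane.

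The complete formula is
$$F=[H]\cup A\cup\{\alpha_g\mid g\text{ is a point}\}.$$

In a regular model of $[H]\cup A$ with $m=s$, a point $g$ on row $\rho$ and column $L$ satisfies
$$x^g=v_{s,L}\ \text{ if } q_{s,\rho}=1,\qquad x^g=d\ \text{ if } q_{s,\rho}=0.\tag{1}$$
Conversely, under the prescribed hub values the gates of system $s$ are satisfiable with these roots. Each of them is either open, or on and forcing the value in (1).

### 4.4 Testing the trees

A variable *belongs* to a template tree $T$ if it is a copy of a variable of $T$ other than the root, or an auxiliary variable of a clause written for a hub of $T$. The variables $c_0$ and $c_1$ are excluded. No variable belongs to two trees.

The *site* of a private variable is its point. The site of a hub copy, of the auxiliary variables of its clauses, and of a variable $q$ or $v$ is its line.

Removing a constraint $\beta$ divides the variables of $T$ into $\ell$ connected *branches*, one for each position of $\beta$. The root is in the branch of the output position $o$.

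**Lemma 7.** *For every constraint $\beta$ of a template tree $T$ and every point $g$, the copy of $\beta$ at $g$ has a test whose nonconstant variables are as follows.*

- *(a) Those not belonging to $T$ follow $t_o$. There are none if $\beta$ contains a hub.*
- *(b) Those belonging to $T$ with site $g$ follow the variable $t_p$ of their branch.*
- *(c) For each remaining one, the site is the line through $g$ in the direction of a hub of $\beta$, or a point of that line. It follows the same variable as that hub.*

*Proof.* Let $x_j$ be the root of $T$. Set $m=s$, where $T$ is not a gate of system $s$. The hubs of system $s$ take their prescribed values. The other hubs are not restricted by $H$, and are off unless stated otherwise. In the other system set all $q$ to $0$ and all $v$ to $d$, and fix models of its verifiers. Auxiliary variables take their standard values.

The copy of $\beta$ at $g$ is mapped to $t_1,\dots,t_\ell$. Each subtree directly below it is open. Choosing a model for each value of its root makes its variables constant or following that root.

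*Case 1: $\beta$ has no hub.* For each value of $t_o$, choose a model of $T\setminus T_\beta$ at $g$, and a tuple $e\in R$ whose $j$-th entry is the resulting root value. Set $q_{s,\rho}=1$ only on the row of $g$. Set $v_{s,L}=e$ on the column of $g$, and $v_{s,L}=d$ on all others.

By (1), the tuple $x^g$ is $e$ and all other points have $d$. All copies of $\alpha$ hold. The gates and verifiers of system $s$ are satisfiable, and the remaining trees are open. The copies of $T$ at other points receive fixed models. All these choices depend only on $t_o$.

*Case 2: $\beta$ has hubs.* Choose $e\in R$ whose $j$-th entry is the resting value of $T$. Set all $q_{s,\rho}$ to $1$ and all $v_{s,L}$ to $e$, so that every point has tuple $e$. Fix models of the verifiers and of all copies of trees other than $T$.

For a hub of $\beta$ in position $p$, the copy on the line through $g$ is $t_p$. All its other copies are made critical. At $g$, Lemma 6 satisfies $T\setminus T_\beta$ with the root resting, depending only on $t_o$.

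Any other point shares at most one line with $g$. All hubs of its copy of $\beta$ are therefore critical, except possibly one that equals some $t_p$. Give the other inputs their critical values, which the open subtrees allow. At most one input is flipped, so this copy of $\beta$ is satisfiable. Lemma 6 completes the tree with the root resting. These choices depend only on $t_p$, and are fixed if there is no such hub. The auxiliary variables of the clauses of a hub depend only on that hub. □

It remains to show that these tests do not overlap. This is where $w\ge 3$ is needed.

**Lemma 8.** *The tests of Lemma 7 make $A$ incompressible in $F$. Every set they separate contains two variables that belong to the same tree.*

*Proof.* By (a), at least $w-1\ge2$ members of a separated set belong to the tested tree. This is the second claim.

Let $Y$ be separated by the tests of $\beta$ at $g$ and of $\beta'$ at $g'$. Since $2(w-1)>w$, both constraints are in the same template tree $T$.

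Suppose $g\ne g'$. If neither constraint has hubs, by (c) a member belonging to $T$ has both sites $g$ and $g'$, which is impossible. Otherwise all members belong to $T$, by (a). By (c), the members whose site is not $g$ lie on pairwise different lines through $g$. The same holds for $g'$. There are two cases.

- The points $g$ and $g'$ are on a common line. A point that differs from each in at most one coordinate is on that line, so all members lie on it. At most one has a site other than $g$, and at most one a site other than $g'$. Hence $w\le2$.
- They are on no common line. The sites of the members are then distinct points that differ from each of $g$ and $g'$ in one coordinate. At most two such points exist. Again $w\le2$.

Therefore $g=g'$. Suppose $\beta\ne\beta'$. Their hubs have different directions, so by (c) all members belonging to $T$ have site $g$. Identify the member not belonging to $T$, if any, with the root.

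By (a) and (b), the members lie in different branches of $\beta$, and also in different branches of $\beta'$. Yet all branches of $\beta$ except the one containing $\beta'$ lie within a single branch of $\beta'$. That branch contains at least $w-1\ge2$ members, a contradiction. □

## 5 Hardness

All three reductions have the same outline. A shared part is used by many rows. Each row has $n$ constraints, and those of a cover entail the others. The work is in proving that no equivalent formula handles a row much more cheaply.

### 5.1 Languages with a relation that is not thin

**Lemma 9.** *If $\Gamma$ is not Schaefer and contains a relation that is not thin, minimization is $\Sigma^p_2$-hard.*

*Proof.* Let that relation have weight $\omega_0$. Applied to $c_0,c_1,q,\bar q,v,\bar v$, it gives a constraint $\alpha(q,v)$ that means $q\rightarrow v$ in regular assignments where $\bar q=\neg q$ and $\bar v=\neg v$.

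Take an instance of Lemma 2. Let $P$ comprise the all-one vector and the characteristic vectors of the non-covers. Let $H$ comprise a verifier for $P$ on inputs $v_1,\dots,v_n$, and clauses stating $\bar v_i=\neg v_i$ for $i\in[n]$ and $\bar q_\rho=\neg q_\rho$ for $\rho\in[N]$. Set
$$F=[H]\cup\{\alpha(q_\rho,v_i)\mid \rho\in[N],\ i\in[n]\}.$$
Let $N$ be $n$ plus the size of the translated verifier. Then $\|[H]\|\le\kappa N$, where $\kappa$ depends only on $\Gamma$ and its weights. The bound is $K=(\kappa+\omega_0k)N$.

*Positive instances.* Keep only the constraints $\alpha(q_\rho,v_i)$ with $i$ in a cover of at most $k$ elements. The size is at most $K$. In a regular model with some $q_\rho=1$, the true $v_i$ form a cover. By the definition of $P$ they are all true, so $F$ holds. In a model with $c_0=c_1$ all variables are equal, and $F$ holds. Lemma 1 gives equivalence.

*Negative instances.* Let $E\equiv F$. The variables of row $\rho$ are $q_\rho$, $\bar q_\rho$ and the auxiliary variables of their clauses. Count $\bar v_i$ and the auxiliary variables of its clauses as attached to $v_i$. Let $S_\rho$ contain $i$ if some constraint of $E$ has both a variable of row $\rho$ and one attached to $v_i$. Then $\sum_\rho|S_\rho|\le r^2\|E\|$.

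Suppose $|S_\rho|\le\gamma k$. Its characteristic vector is in $P$ and is not all ones. Extend the model that Lemma 3 gives for it to $[H]$, with $q_\rho=1$ and the other $q$ zero. The result falsifies $F$, and hence a constraint of $E$.

Setting $q_\rho=0$ would give a model of $F$, so this constraint contains a variable of row $\rho$. Its attached variables are therefore attached to inputs that are already true. By Lemma 3, the values of its variables also occur in a regular model of $[H]$ with all $v_i=1$. That is a model of $F$, a contradiction.

Hence $\|E\|>\gamma kN/r^2$. Any constant $\gamma\ge r^2(\kappa+\omega_0)$ makes this at least $K$. □

### 5.2 Thin languages

Here the fixed part $A$ is larger than everything the reduction can save. Its size has to be accounted for exactly, which Lemma 4 does.

**Lemma 10.** *If $\Gamma$ is not Schaefer and all its relations are thin, minimization is $\Sigma^p_2$-hard.*

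*Proof.* Take an instance of Lemma 2, and build the formula $F$ of Section 4.3 for
$$P=\{(a^1,\dots,a^n)\mid \{i\mid a^i\in R\}\text{ is }[n]\text{ or is not a cover}\}.$$
Let $N$ be $n$ plus the size of one translated verifier. There are $M=N^{D-1}$ rows, at most $M$ lines in each other direction, and $M/N$ planes. Hence $\|[H]\|\le\kappa M$, where $\kappa$ depends only on $\Gamma$ and its weights. The bound is
$$K=\|A\|+(\kappa+\omega(Q)k)M.$$
The construction takes polynomial time because $D$ is constant.

**Positive instances.** Let $S$ be a cover with at most $k$ elements. Keep $[H]$, $A$ and the constraints $\alpha_g$ whose point has first coordinate in $S$. The size is at most $K$.

Consider a regular model with $m=s$. On a row with $q_{s,\rho}=0$, all $\alpha_g$ hold by (1). On a row with $q_{s,\rho}=1$, the kept constraints put $v_{s,L}$ in $R$ for the columns of that plane numbered by $S$. The columns with $v_{s,L}\in R$ thus form a cover. By the verifier they are all $n$ columns, so all $\alpha_g$ hold on this row too.

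In a model with $c_0=c_1=b$, all hubs are $b$ and $R$ contains the all-$b$ tuple. The guards make every $x^g$ equal to that tuple. Lemma 1 gives equivalence.

**Negative instances.** Let $E\equiv F$, and take $E^*$ from Lemma 4. A variable has *type* $(i,j)$ in either of two cases:

- it is a copy of $x_j$ or belongs to a tree rooted at $x_j$, and its site is a column numbered $i$ or a point of such a column;
- it is attached, in a verifier, to the $j$-th input of a column numbered $i$.

A heavy piece of $E^*$ is *transversal* if its variables have types with the same $i$ and pairwise different $j$. No two of them belong to the same tree. By Lemma 8, transversal pieces are not among those counted in the third claim of Lemma 4.

For a row $\rho$, let $S_\rho$ contain $i$ if some transversal piece has a variable private to the $i$-th point of $\rho$. The claim is that $|S_\rho|>\gamma k$. Suppose not. Then $S_\rho$ is not a cover, and $B=[n]\setminus S_\rho$ is not empty.

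Since $W(R)>0$, the non-heavy pieces entailed by $R$ do not define it. Fix a tuple $z\notin R$ that satisfies all of them.

*A falsified piece.* Take a tuple $t^i$ of $\ell$ new variables for each $i\in B$. Define a substitution $\theta$ as follows.

- Set $c_0=0$, $c_1=1$ and $m=1$. The gates of system 0 and the guards are off. System 0 has all $q$ equal to $0$, all $v$ equal to $d$, and fixed models of its verifiers.
- In system 1, only row $\rho$ has $q=1$. In the plane of $\rho$, column $i\in B$ has $v=t^i$. All other columns have $v=d$, and the verifiers of the other planes have fixed models.
- The hubs of system 1 are as prescribed, and the tuples $x^g$ are given by (1).

The root and hubs of each copy of a tree depend on at most one variable $t^i_j$. The copy is satisfiable for both its values. Choose models accordingly, and give auxiliary variables their standard values. This defines $\theta$ everywhere except inside the verifier of system 1 in the plane of $\rho$. Only variables of type $(i,j)$ follow $t^i_j$.

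Setting all $t^i=z$ gives that verifier an input in $P$. Complete the assignment with the model of Lemma 3, and call the result $\sigma$. It falsifies some $\alpha_g$, and therefore a piece $\pi$ of $E^*$.

Extend $\theta$ to the variables of $\pi$ by Lemma 3. It is still the case that only variables of type $(i,j)$ follow $t^i_j$. The piece $\theta(\pi)$ is false when all $t^i=z$. It is true when all $t^i\in R$, since the values of the variables of $\pi$ then extend to a regular model of $F$.

*The piece is transversal.* Take a minimal $I\subseteq B$ such that $\theta(\pi)$ is falsified by some assignment with $t^i=z$ for $i\in I$ and $t^i\in R$ for $i\notin I$. This set is not empty. Choose $i\in I$ and fix all tuples but $t^i$ as in that assignment.

The resulting piece is false at $z$, and by minimality it is true on $R$. It is heavy, by the choice of $z$. Therefore $\pi$ is heavy and its variables follow $w$ different entries of $t^i$. It is transversal, with types of the form $(i,j)$.

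*The piece meets the row.* Setting $q_{1,\rho}=0$ and applying (1) turns $\sigma$ into a model of $F$. Only variables whose site is $\rho$ or a point of $\rho$ need to change. The piece $\pi$ contains one of them. Having a type $(i,j)$, this variable is private to the $i$-th point of $\rho$. Hence $i\in S_\rho$, contradicting $i\in B$. The claim is proved.

*Counting.* A transversal piece contributes at most $w$ to $\sum_\rho|S_\rho|$. There are therefore more than $\gamma kM/w$ of them. Lemma 4 gives
$$\lambda\|E\|>W(R)|A|+\frac{\gamma kM}{w},\qquad\text{that is,}\qquad \|E\|>\|A\|+\frac{\gamma kM}{w\lambda}.$$
Any constant $\gamma\ge w\lambda(\kappa+\omega(Q))$ gives $\|E\|>K$. □

### 5.3 Horn languages

The outline of Lemma 9 also removes irreducibility from the NP-hardness result of [9].

**Lemma 11.** *If $\Gamma$ is Horn but not IHSB−, minimization is NP-hard.*

*Proof.* Some relation contains tuples $a,b,c$ but not $a\wedge(b\vee c)$. It also contains $u=a\wedge b$, $u'=a\wedge c$ and $u\wedge u'$. View tuples as sets. Put $c_1$ on $u\cap u'$ and $c_0$ outside $a$. Put one variable on each of $u\setminus u'$, $u'\setminus u$ and $a\setminus(u\cup u')$.

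In regular assignments this is a ternary relation $U$ that contains $000$, $100$, $010$ and $111$, but not $110$. If $011\in U$, then $U(q,c_1,v)$ means $q\rightarrow v$. Otherwise $U(v,q,q)$ does. Call this constraint $\alpha(q,v)$ and its weight $\omega_0$.

The operations preserving $\Gamma$ are constants and conjunctions. For a Horn formula $H$, every model of $[H]$ is therefore either constant, or regular and a model of $H$.

For every constant $\gamma$, it is NP-hard to tell whether $n$ given sets include $k$ that cover the elements $1,\dots,f$, or no $\gamma k$ do [1]. Assume that every element is in some set. Add empty sets so that $n>\gamma k$. The formula $H$ comprises:

- $v_i\rightarrow y_e$ for every element $e$ of set $i$;
- for every $i$, the clauses $y_1\rightarrow g_{i,1}$, $\ g_{i,e-1}\wedge y_e\rightarrow g_{i,e}$ for $1<e\le f$, and $g_{i,f}\rightarrow v_i$;
- $q_\rho\rightarrow q'_\rho$ for $\rho\in[N]$, where $N$ is the size of the translation of the other clauses.

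Again $\|[H]\|\le\kappa N$. Let $F=[H]\cup\{\alpha(q_\rho,v_i)\mid\rho\in[N],\ i\in[n]\}$ and $K=(\kappa+\omega_0k)N$. Keeping only the constraints $\alpha(q_\rho,v_i)$ of a set cover preserves equivalence. This settles positive instances.

In a negative instance let $E\equiv F$. Row $\rho$ comprises $q_\rho$, $q'_\rho$ and the auxiliary variables of their clause. Consider the constraints of $E$ that meet this row. Let $S_\rho$ contain each variable $v$, $y$ or $g$ that occurs in one of them, or that is in a clause with an auxiliary variable occurring in one of them. Then $\sum_\rho|S_\rho|\le3r^2\|E\|$.

Suppose $|S_\rho|\le\gamma k$. Choose set $i$ for each $v_i$ or $g_{i,e}$ in $S_\rho$, and a set containing $e$ for each $y_e$ in $S_\rho$. Some element $e^*$ is not covered. Make $v_i$ true exactly for the chosen $i$, and $y_e$ true exactly for $e\ne e^*$. Make $g_{i,e}$ true exactly when $i$ is chosen or $e<e^*$. Set $q_\rho=1$, the other $q$ to $0$ and all $q'$ to $1$.

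This is a model of $H$ that makes all of $S_\rho$ true. Its standard extension falsifies $F$, and hence a constraint of $E$. That constraint meets row $\rho$, since setting $q_\rho=0$ gives a model of $F$. Its variables therefore keep their values when all $v$, $y$ and $g$ are made true. This also gives a model of $F$, a contradiction.

Hence $\|E\|>\gamma kN/(3r^2)$, which is at least $K$ for $\gamma\ge3r^2(\kappa+\omega_0)$. □

*Proof of Theorem 1.* The answer is positive if $K\ge\|F\|$. Otherwise a formula of size at most $K$ is guessed and checked for equivalence. The check is in coNP, and is polynomial for Schaefer languages [3]. Hardness follows from Lemmas 9, 10 and 11, and from Lemma 11 with the truth values exchanged. □

## 6 Conclusions

For finite Boolean languages, the Schaefer condition separates the minimization problems in NP from the $\Sigma^p_2$-complete ones. The boundary does not depend on the weights, on irreducibility or on the availability of constants. It includes on the hard side the non-Schaefer languages whose formulae are all satisfiable.

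The reductions prove somewhat more. In positive instances the short formula is a subset of the given one, so hardness remains if constraints may only be deleted. For non-Schaefer languages with a relation that is not thin, $\gamma$ in Lemma 9 can be arbitrarily large. Their minimal size is $\Sigma^p_2$-hard to approximate within any constant factor.

Two questions remain. The first concerns reducible languages that are affine, bijunctive, IHSB− or IHSB+. Their problems are in NP and some are NP-hard [9], but they are not classified here. The second concerns domains with more than two values, where neither Post's classification nor the rules of Lemma 5 apply.
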